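# Omnichannel Assortment Optimization with a Features Tree: Approximation Schemes Nearly Linear in the Number of Products or in 1/ε

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** A retailer sells $n$ products online and chooses which to display in a physical store. The display is the choice set of offline customers, and it changes the preferences of online customers through a tree of shared features. Maximizing expected revenue is NP-hard. **Academic/Practical Relevance:** The approximation scheme of Lo and Topaloglu needs on the order of $n^5/\epsilon^4$ operations, times logarithmic factors that depend on the data. **Methodology:** We replace the revenue test by a one-parameter family of concave tests. Both the parameter and the states of the resulting dynamic program need resolution only $\sqrt\epsilon$. **Results:** We give two deterministic $(1-\epsilon)$-approximation algorithms for every instance of the model. The first uses $\tilde O(\Lambda\min\{n^{3/2}/\epsilon,\ n/\epsilon^{7/6}\})$ arithmetic operations, where $\Lambda=\min\{n,\log_2(2/p_0)\}$ and $p_0$ is the smallest no-purchase probability. The second uses $\tilde O(n/\epsilon^{5/2})$ operations, whatever the data. **Managerial Implications:** At any fixed accuracy, the effort needed to plan for both channels grows almost linearly with the catalog.

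Key words: assortment optimization; omnichannel retailing; approximation schemes; sum of ratios

## 1. Introduction

A product on display earns revenue from customers who buy in the store. It also informs online customers about every product that shares its features. Lo and Topaloglu (2022) modeled these two roles by placing the products at the leaves of a features tree and letting both kinds of customers choose under the multinomial logit model (MNL). They proved that the resulting omnichannel assortment problem (OCA) is NP-hard. Their main result is a fully polynomial-time approximation scheme (FPTAS).

That scheme guesses the numerator and denominator of the offline revenue, and tracks both in a dynamic program. Each of these four dimensions costs a factor of $1/\epsilon$. We show that one guess and one state dimension suffice, each costing $1/\sqrt\epsilon$. We also show how to make the dependence on $n$ nearly linear.

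### 1.1. Our Contributions

We count arithmetic operations and comparisons. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$ and nothing that depends on the data. Let $p_0$ be the smallest no-purchase probability in either channel under any assortment, and let $\Lambda=\min\{n,\log_2(2/p_0)\}$.

| Algorithm | Operations |
|---|---|
| Lo and Topaloglu, Theorem 2 | $O(\Gamma\, n^7\log^2 n/\epsilon^6)$ |
| Lo and Topaloglu, Theorem 3 | $O(\Gamma\, n^5\log^2 n/\epsilon^4)$ |
| Theorem 1 below | $\tilde O(\Lambda\cdot\min\{n^{3/2}/\epsilon,\ n/\epsilon^{7/6}\})$ |
| Theorem 2 below | $\tilde O(n/\epsilon^{5/2})$ |

We quote the working-paper version of their results. The factor $\Gamma$ is a product of two logarithms that grow with the spread of the revenues and offline preference weights.

Neither of our theorems restricts the tree or the parameters. Theorem 1 gives $\tilde O(n^{5/2}/\epsilon)$ on every instance, and the factor $\Lambda$ disappears into $\tilde O$ whenever $p_0\ge(\epsilon/n)^{O(1)}$. Theorem 2 is nearly linear in $n$ on every instance. We also extend the method to a limit on the number of displayed products and to a mixture of two MNL models.

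The main new step is Proposition 3. A partial assortment enters our concave test through three numbers. Nevertheless, the rest of the assortment affects the comparison between partial assortments only through a single scalar. Pruning the dynamic program therefore reduces to approximating a convex function of one variable.

### 1.2. Literature Review

Dzyabura and Jagabathula (2018) introduced feature-based assortment planning across two channels. The closest work to ours is Lo and Topaloglu (2022). We use their model and the representation of assortments as paths from their Appendix B. We are not aware of a faster scheme for their problem.

Their grid comes from the FPTAS of Désir et al. (2022) for mixtures of MNL models. Mittal and Schulz (2013) give a general framework for sums of a fixed number of ratios, and El Housni and Ibn Brahim (2026) apply it to a recent assortment model. These methods approximate each numerator and denominator separately. Much faster schemes exist for the knapsack problem (Chan (2018), Chen et al. (2026)), but they concern a linear objective and items that can be chosen independently.

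Several of our ingredients are known:

- Parametrizing a product by the arithmetic–geometric mean inequality goes back to Konno and Kuno (1992).
- The approximation of a convex function by $O(1/\sqrt\epsilon)$ tangents is classical (Rote (1992)). Gaubert et al. (2011) study the related pruning of quadratics in optimal control.
- Balancing item-by-item dynamic programming against merging tables follows ideas in Chan (2018).
- Storing path lengths between separator nodes is standard for graphs of small treewidth (Chaudhuri and Zaroliagis (2000)).
- The fact that each weight matters on few scales is used in approximate shortest paths (Bringmann et al. (2019)).

### 1.3. Organization

Section 2 states the model. Section 3 reduces it to instances whose weights have polynomial range, and Section 4 gives a dynamic program for such instances. Sections 5 and 6 prove the two theorems. Section 7 contains the extensions, and Section 8 concludes.

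## 2. The Model

The products $N=\{1,\dots,n\}$, with $n\ge2$, are the leaves of a binary tree $T$ with $2n-1$ vertices. Vertex $k$ has parent $p(k)$, set of descendant leaves $L(k)$, and multiplier $\delta_k>0$. Product $i$ has revenue $\pi_i\ge0$, initial online weight $w_i>0$ and offline weight $\hat v_i>0$. The no-purchase weights are $w_0,\hat v_0>0$, and a fraction $q\in[0,1]$ of the customers buy online.

Displaying $S\subseteq N$ changes the online weight of product $i$ to
$$v_i(S)=w_i\prod_{k:\ i\in L(k),\ L(k)\cap S\ne\emptyset}\delta_k .$$
The expected revenue is $\Pi(S)=A(S)/B(S)+R(S)/U(S)$, where
$$A(S)=q\sum_{i\in N}\pi_iv_i(S),\qquad B(S)=w_0+\sum_{i\in N}v_i(S),$$
$$R(S)=(1-q)\sum_{i\in S}\pi_i\hat v_i,\qquad U(S)=\hat v_0+\sum_{i\in S}\hat v_i .$$
The OCA problem is $\Pi^*=\max_S\Pi(S)$. In this notation, $p_0=\min_S\min\{w_0/B(S),\ \hat v_0/U(S)\}$.

We use the following form of Lo and Topaloglu's graph $G$. Let $\Delta_k$ be the product of the multipliers of $k$ and its ancestors, with $\Delta_{p(\mathrm{root})}=1$. Define
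$$o_k=\Delta_{p(k)}\Big(q\sum_{i\in L(k)}\pi_iw_i,\ \sum_{i\in L(k)}w_i,\ 0,\ 0\Big).$$
The graph has a source $s$ and two nodes $k^-,k^+$ for each vertex $k$. The sink is $t=\mathrm{root}^+$. Each arc $e$ is owned by one vertex of $T$ and carries a nonnegative vector $(A_e,B_e,R_e,U_e)$.

- A leaf $i$ owns $(i^-,i^+)$, with vector $(q\pi_iw_i\Delta_i,\ w_i\Delta_i,\ (1-q)\pi_i\hat v_i,\ \hat v_i)$.
- A vertex $k$ with children $\ell,r$ owns the zero arcs $(k^-,\ell^-)$, $(\ell^+,r^-)$ and $(r^+,k^+)$. It also owns $(k^-,r^-)$ with vector $o_\ell$ and $(\ell^+,k^+)$ with vector $o_r$.
- The root also owns $e_0=(s,\mathrm{root}^-)$ with vector $(0,w_0,0,\hat v_0)$, and $(\mathrm{root}^-,\mathrm{root}^+)$ with vector $o_{\mathrm{root}}$.

The last arc represents the empty assortment. Every other path through a non-leaf vertex visits one or both children, and collects $o_j$ for a skipped child $j$. By induction on $T$, the $s$–$t$ paths correspond bijectively to the assortments, and the path of $S$ has total vector $(A(S),B(S),R(S),U(S))$. The graph is acyclic, has fewer than $6n$ arcs, and takes $O(n)$ operations to build.

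**Lemma 1.** *In $O(n\log n)$ operations, we can either detect that $\Pi^*=0$ or rescale the revenues so that*
$$\Pi^*\ge\tfrac12,\qquad A(S)\le B(S)\ \text{ and }\ R(S)\le U(S)\quad\text{for all }S.\tag{1}$$

The proof is in Appendix A, and we assume (1) from now on. Given $\epsilon\in(0,1)$, let $\sigma$ be the largest power of $1/4$ that is at most $\epsilon/132$, and let $\tau=\sigma/(6n)$. By (1), it suffices to find $S$ with $\Pi(S)\ge\Pi^*-66\sigma$.

## 3. Reducing the Range of the Preference Weights

Multipliers compound along the tree, so the arc vectors may have very different magnitudes. Once we know the magnitude of an optimal path, arcs that are too large can be deleted and very small arcs can be neglected. This section shows how to try all magnitudes cheaply.

### 3.1. Clusters and Contracted Graphs

A tree with maximum degree three and at least two vertices has an edge whose removal leaves at most $3/4$ of the vertices on each side. Split $T$ recursively at such edges until single vertices remain. For each vertex set that arises, call the set of arcs it owns a *cluster*. The clusters form a binary hierarchy of height $H=O(\log n)$, which takes $\tilde O(n)$ operations to build.

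A *portal* of a cluster is an endpoint of one of its arcs that is $s$, $t$, or an endpoint of an arc outside the cluster. The nodes $k^\pm$ meet only arcs owned by $k$ and $p(k)$. Hence a cluster has at most $2H+2$ portals, and its two children share at most two nodes. This gives the following property.

**(D)** A path inside a cluster between two of its portals is a concatenation of at most three paths, each joining two portals inside one child. For given endpoints, there are $O(1)$ patterns of junction nodes and children.

Now give each arc a number $X_e$ and a status, which is *deleted*, *light* or *active*. The arc $e_0$ is always active. The *contracted graph* is obtained by removing the deleted arcs and replacing each maximal cluster without active arcs by *shortcuts*. There is one shortcut for each ordered pair of portals joined by an undeleted path in that cluster. It stands for such a path with the largest total $X$, and carries that total.

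The contracted graph is acyclic. It inherits the hierarchy, truncated at the replaced clusters, along with the portals and property (D). Its bottom clusters have $O(H^2)$ arcs each.

**Lemma 2.** *(a) Each $s$–$t$ path in the contracted graph expands to an undeleted $s$–$t$ path in $G$ with the same active arcs and the same total $X$. Each undeleted $s$–$t$ path in $G$ has a counterpart in the contracted graph with the same active arcs and at least the same total $X$.*

*(b) After $\tilde O(n)$ initial operations, a change of status takes $\tilde O(1)$ operations. When $a$ arcs are active, the contracted graph has $\tilde O(a)$ arcs and can be written down in $\tilde O(a)$ operations.*

*Proof.* Expanding the shortcuts gives a walk in $G$, which is a path because $G$ is acyclic. Conversely, a maximal subpath inside a replaced cluster joins two portals, so we can substitute the corresponding shortcut. This proves (a).

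For (b), store for every cluster and pair of portals the largest total $X$ of an undeleted path, or $-\infty$ if there is none. By (D), these values follow from those of the children in $\tilde O(1)$ operations. A change of status affects at most $H+1$ clusters. We also store the number of active arcs in each cluster. At most $a(H+1)$ clusters contain an active arc, and every replaced cluster is a child of one of them. A search from the top of the hierarchy therefore produces the contracted graph within the stated bound. □

Our algorithms expand only the path that they return. Rebuilding the stored values for this purpose takes $\tilde O(n)$ operations.

### 3.2. Scales

**Lemma 3.** *In $\tilde O(n)$ operations, we can compute a list $\mathcal S^{ON}$ of $\tilde O(\Lambda)$ numbers, starting at $2w_0$, in which each number is at least twice its predecessor. For every $S$, some $\beta\in\mathcal S^{ON}$ satisfies*
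$$\beta/2\le A(S)+B(S)\le\beta .$$
*There is a similar list $\mathcal S^{PHY}$ for $R(S)+U(S)$, starting at $2\hat v_0$.*

*Proof.* Let $I$ be the union of the intervals $[A_e+B_e,\ 6n(A_e+B_e)]$ over the arcs with $A_e+B_e\ge w_0$. Every $s$–$t$ path contains $e_0$, so its largest arc shows that $A(S)+B(S)\in I$.

Set $\beta_1=2w_0$ and $\beta_{j+1}=2\inf\big(I\cap(\beta_j,\infty)\big)$, until that set is empty. For $x\in I$, the first $\beta_j\ge x$ satisfies $\beta_j\le2x$.

Every $\beta_j/2$ lies in $I$, and each interval contains $O(\log n)$ of these points. So the list has $O(n\log n)$ entries, and it can be computed by sorting the intervals. Every arc lies on an $s$–$t$ path, so (1) also gives $I\subseteq[w_0,\ 12nw_0/p_0]$. Hence the list has $O(\log(n/p_0))$ entries. The offline case is identical. □

For $(\beta,\omega)\in\mathcal S^{ON}\times\mathcal S^{PHY}$, take $X\equiv0$ and declare an arc $e\ne e_0$ to be

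- deleted, if $A_e+B_e>\beta$ or $R_e+U_e>\omega$;
- light, if $A_e+B_e\le\tau\beta$ and $R_e+U_e\le\tau\omega$;
- active, otherwise.

Let $G_{\beta,\omega}$ be the contracted graph. Give each active arc the vector $(A_e/\beta,B_e/\beta,R_e/\omega,U_e/\omega)$, give all other arcs the zero vector, and add $(0,\sigma,0,\sigma)$ to $e_0$. Write $(\bar A,\bar B,\bar R,\bar U)$ for the total along a path. For an $s$–$t$ path, let $\bar\Pi=\bar A/\bar B+\bar R/\bar U$.

**Proposition 1.** *The graphs $G_{\beta,\omega}$ have $\tilde O(n)$ arcs each and $\tilde O(\Lambda n)$ arcs in total, and they can be built in $\tilde O(\Lambda n)$ operations. Moreover:*

*(a) Every $s$–$t$ path in these graphs has $\bar A\le\bar B$ and $\bar R\le\bar U$, and expands to an assortment with revenue at least $\bar\Pi$.*

*(b) One of the graphs has an $s$–$t$ path with $\bar B,\bar U\in[1/4,2]$ and $\bar\Pi\ge\Pi^*-16\sigma$.*

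*Proof.* An active arc $e\ne e_0$ satisfies $\tau\beta<A_e+B_e\le\beta$ or $\tau\omega<R_e+U_e\le\omega$. Each condition holds for $O(\log(1/\tau))$ entries of its list, so $e$ is active for $\tilde O(\Lambda)$ pairs. The arc $e_0$ is active for all $\tilde O(\Lambda^2)$ pairs, and $\Lambda\le n$. For fixed $\beta$ and increasing $\omega$, each arc changes status at most twice, at values found by sorting. Lemma 2(b) now gives the bounds on size and operations.

The light arcs of a path contribute at most $\sigma\beta$ to $A+B$. Hence a path and its expansion satisfy
$$A/\beta-\sigma\le\bar A\le A/\beta,\qquad B/\beta\le\bar B\le B/\beta+\sigma,\tag{2}$$
and likewise for $R,U,\omega$. Together with (1), this gives (a).

For (b), choose $\beta$ and $\omega$ for an optimal assortment by Lemma 3. None of its arcs is deleted, and (2) also holds between its path and the counterpart. By (1), $\beta/4\le B\le\beta$. Thus $\bar B\in[1/4,2]$ and
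$$\frac{\bar A}{\bar B}\ge\frac{A-\sigma\beta}{B+\sigma\beta}\ge\frac AB-\frac{2\sigma\beta}{B}\ge\frac AB-8\sigma .$$
The offline ratio is treated in the same way. □

## 4. A Dynamic Program with Pruning

Both algorithms use the dynamic program of this section. Whenever it discards partial solutions, it compensates the survivors with a small credit.

Consider a contracted graph with $m$ arcs. Each arc has a *mass* $\mu_e\ge0$ and a constant number of other additive attributes. A *label* from $u$ to $u'$ is a $u$–$u'$ path together with a *credit* $c\in[0,\sigma\mu]$, where $\mu$ is the mass of the path. Concatenating labels adds their attributes and credits, and again gives a label. We store only the totals and pointers to the concatenated parts.

Some $s$–$t$ labels are designated as *accepted*. A *completion* $h$ of a $u$–$u'$ label $y$ consists of an $s$–$u$ label and a $u'$–$t$ label, either of which may be an empty path. We write $y+h$ for the resulting $s$–$t$ label.

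A family $\mathcal F'$ of $u$–$u'$ labels *covers* a family $\mathcal F$ if, whenever $y\in\mathcal F$ and $y+h$ is accepted, $y'+h$ is accepted for some $y'\in\mathcal F'$. Covering is transitive and is preserved by unions. It is also preserved by concatenating families. Indeed, if $y_1+y_2+h$ is accepted, we first replace $y_1$ using the completion $y_2+h$, and then replace $y_2$ using the completion $y_1'+h$.

A *pruning rule of exponent $\kappa$* receives a tolerance $\eta\in(0,\sigma]$ and a family $\mathcal F$ of $u$–$u'$ labels, each with $c\le(\sigma-\eta)\mu$. In $\tilde O(|\mathcal F|)$ operations, it selects $\tilde O(\eta^{-\kappa})$ labels and adds $\eta\mu$ to the credit of each. The result must cover $\mathcal F$.

**Proposition 2.** *Suppose we have a pruning rule of exponent $\kappa\in\{1/2,1\}$. For any integer $b\ge1$, we can compute a family of labels that covers all $s$–$t$ paths with zero credit in*
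$$\tilde O\big(m(b/\sigma)^\kappa+(m/b)\,\sigma^{-2\kappa}\big)$$
*operations. If $b=m$, the second term can be omitted.*

*Proof.* A *block* is a maximal cluster among those that have at most $b$ arcs or lie at the bottom of the hierarchy. The blocks partition the arcs and have $\tilde O(b)$ arcs each. For every block, and every cluster above the blocks, we compute one table per ordered pair of portals. The table covers the zero-credit paths between those portals inside the cluster.

*Blocks.* Take a block with $a\ge1$ arcs and one of its portals. Start there with the empty path and process the nodes in topological order. At each node, extend the tables of its predecessors along the incoming arcs of the block, take the union, and prune with tolerance $\sigma/(2a)$. By induction, a label with $j$ arcs has credit at most $j\sigma\mu/(2a)\le\sigma\mu/2$. Each arc extends $\tilde O((a/\sigma)^\kappa)$ labels, so all blocks and portals together cost $\tilde O(m(b/\sigma)^\kappa)$.

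Then prune each portal-to-portal table once with tolerance $\eta_0=\sigma/(4H+2)$. These tables now have size $\tilde O(\sigma^{-\kappa})$.

*Clusters above the blocks.* Work upward. For each pair of portals and each pattern in (D), concatenate the tables of the children. In a pattern with three parts, prune after concatenating the first two. Take the union over the patterns and prune again. Both prunings use tolerance $\eta_0$.

Each such cluster costs $\tilde O(\sigma^{-2\kappa})$. It has more than $b$ arcs, so there are at most $m/b$ of them on each level, and none if $b=m$.

The bound on credit per unit of mass rises by at most $2\eta_0$ per level. It therefore never exceeds $\sigma/2+(2H+1)\eta_0=\sigma$, and every call to the pruning rule is legitimate. Every step preserves covering, so the $s$–$t$ table of the top cluster is the required family. □

## 5. An FPTAS with Linear Dependence on 1/ε

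Fix one of the graphs $G_{\beta,\omega}$. We search for its best revenue by bisection on a target $z\in[0,2]$.

### 5.1. A Concave Revenue Test

For $\theta\in[1/32,8]$, define the additive attributes
$$P=\bar A+2\bar B,\qquad D=(z+2)\bar U-\bar R,\qquad W=\frac{\bar B+\theta D}{2},\qquad V=\theta\bar U,$$
and the mass $\mu=\bar A+\bar B+\theta(\bar R+\bar U)$. Every path, whatever its endpoints, satisfies
$$0\le V\le\mu,\qquad |W|\le2\mu.\tag{3}$$
An $s$–$t$ label has $V>0$. We accept it if
$$\Psi:=P+c-W^2/V\ \ge\ 0 .$$
Since $W^2=\theta\bar BD+(\bar B-\theta D)^2/4$, we have
$$\Psi=\bar B\,(\bar\Pi-z)+c-\frac{(\bar B-\theta D)^2}{4V}.\tag{4}$$
The loss from a wrong choice of $\theta$ is quadratic, so a coarse grid suffices. Let $\Theta$ consist of the multiples of $\sqrt\sigma/32$ in $[1/32,8]$. It has $O(\sigma^{-1/2})$ points and includes both endpoints.

**Lemma 4.** *(a) Every accepted label satisfies $\mu\le48\min\{\bar B,V\}$ and $\bar\Pi\ge z-48\sigma$.*

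*(b) An $s$–$t$ path with $\bar B,\bar U\in[1/4,2]$ and $\bar\Pi\ge z+\sigma$ is accepted with zero credit for some $\theta\in\Theta$.*

*Proof.* Put $Q=\bar B+V$. By Proposition 1(a), every $s$–$t$ path has $\bar U\le D\le4\bar U$, $P\le3\bar B$, $W\ge Q/2$ and $\mu\le2Q$. Acceptance therefore implies
$$Q^2/4\le V(P+c)\le3\bar BV+2\sigma Q^2 .$$
As $\sigma\le1/16$, we get $Q^2\le24\bar BV\le24Q\min\{\bar B,V\}$, which gives the bound on $\mu$. By (4),
$$\bar B(\bar\Pi-z)\ge-c\ge-\sigma\mu\ge-48\sigma\bar B .$$
This proves (a).

For (b), note that $\theta^*=\bar B/D$ lies in $[1/32,8]$. Some $\theta\in\Theta$ satisfies $\theta^*\le\theta\le(1+\sqrt\sigma)\theta^*$. Then $(\bar B-\theta D)^2\le\sigma\bar B^2$ and $4V\ge\theta D\ge\bar B$. The last term of (4) is thus at most $\sigma\bar B$, so $\Psi\ge0$. □

### 5.2. Pruning to $\tilde O(\eta^{-1/2})$ Labels

We need the following version of the approximation of a convex function by tangents. Its proof is in Appendix A.

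**Lemma 5.** *Let $f_1,\dots,f_k$ be convex polynomials of degree at most two on an interval of length at most $C$, with $|f_j'|\le C$ there. Given $\eta>0$, we can select at most $1+3C/\sqrt\eta$ of them whose maximum is within $\eta/4$ of $\max_jf_j$ throughout the interval. This takes $O(k\log(2k))$ operations.*

**Proposition 3.** *The test $\Psi\ge0$ has a pruning rule of exponent $1/2$.*

*Proof.* Labels of mass zero have zero credit and zero attributes, so we keep one of them. Active arcs have mass between $\tau/32$ and $10$, so every other label has mass in $[\tau/32,60n]$. Divide these labels into $O(\log(n/\epsilon))$ classes of the form $\mu\in(M/2,M]$, with $M$ a power of two.

We prune each class separately. The test and the bounds in (3) and Lemma 4(a) are homogeneous, so we may divide all attributes and credits by $M$ and assume $M=1$.

*Selection.* Let $\nu=1/192$. Split the class into the group with $V_y\ge\nu$, for which we set $d=0$, and the group with $V_y<\nu$, for which we set $d=\nu$. In either group, $V_y+d\in[\nu,1]$ and $|W_y|\le2$. Define
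$$g_y(x)=P_y+c_y-\frac{(W_y+x)^2}{V_y+d},\qquad x\in[-98,98].$$
The functions $g_y(x)+x^2/\nu$ are convex, and their derivatives are at most $396/\nu$ in absolute value. Apply Lemma 5 to them within each group. The added term is common to all labels, so we obtain $O(\eta^{-1/2})$ labels with the following property. For every $y$ in the group and every $x\in[-98,98]$, some selected $y'$ in the group satisfies
$$g_{y'}(x)\ge g_y(x)-\eta/4.\tag{5}$$

*Covering.* Suppose $y+h$ is accepted. Its mass exceeds $1/2$, so Lemma 4(a) gives $V_y+V_h\ge1/96=2\nu$. Consequently $V_h-d\ge0$ in either group. Set
$$\lambda=\frac{W_y+W_h}{V_y+V_h},\qquad x=\lambda(V_y+d)-W_y .$$
By (3) and Lemma 4(a), $|\lambda|\le96$, and hence $|x|\le98$. Also $W_h=x+\lambda(V_h-d)$. For any $y'$ in the group of $y$, the Cauchy–Schwarz inequality gives
$$\frac{(W_{y'}+W_h)^2}{V_{y'}+V_h}
=\frac{\big((W_{y'}+x)+\lambda(V_h-d)\big)^2}{(V_{y'}+d)+(V_h-d)}
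\le\frac{(W_{y'}+x)^2}{V_{y'}+d}+\lambda^2(V_h-d).$$
For $y'=y$ this is an equality, because both sides equal $\lambda^2(V_y+V_h)$. Therefore
$$\Psi(y'+h)-\Psi(y+h)\ \ge\ g_{y'}(x)-g_y(x).$$
Choose $y'$ as in (5). Then $\Psi(y'+h)\ge-\eta/4$. The added credit $\eta\mu_{y'}$ exceeds $\eta/2$, so $y'+h$ becomes accepted. □

### 5.3. The Algorithm

Algorithm 1 combines the test with the dynamic program.

**Algorithm 1.**

1. Rescale the revenues by Lemma 1 and build the graphs $G_{\beta,\omega}$.
2. For each graph, set $z_-=0$ and $z_+=2$. While $z_+-z_->\sigma$:
   - Set $z=(z_-+z_+)/2$ and run the dynamic program of Proposition 2 for every $\theta\in\Theta$.
   - If some run returns an accepted label, record it with the value $z$ and set $z_-=z$. Otherwise set $z_+=z$.
3. Expand a recorded label with the largest value, and return its assortment.

**Theorem 1.** *For every instance of the OCA problem under the features tree model and every $\epsilon\in(0,1)$, Algorithm 1 finds an assortment $S$ with $\Pi(S)\ge(1-\epsilon)\Pi^*$. It is deterministic and uses*
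$$\tilde O\Big(\Lambda\cdot\min\Big\{\frac{n^{3/2}}{\epsilon},\ \frac{n}{\epsilon^{7/6}}\Big\}\Big)$$
*operations, where $\Lambda=\min\{n,\log_2(2/p_0)\}$.*

*Proof.* Consider the graph in Proposition 1(b). By Lemma 4(b) and Propositions 2 and 3, every test with $z\le\Pi^*-17\sigma$ succeeds. Since $\Pi^*\le2$, we have $z_+\ge\Pi^*-17\sigma$ throughout. At the end, $z_-\ge\Pi^*-18\sigma>0$, so a label was recorded with this value. By Lemma 4(a) and Proposition 1(a), the returned assortment earns at least $\Pi^*-66\sigma\ge(1-\epsilon)\Pi^*$.

On a graph with $m$ arcs, one run of the dynamic program costs $\tilde O(m^{3/2}\sigma^{-1/2})$ with $b=m$, and $\tilde O(m\sigma^{-2/3})$ with $b=\lceil\sigma^{-1/3}\rceil$. We use the better choice. There are $\tilde O(\sigma^{-1/2})$ runs per graph. By Proposition 1, $m=\tilde O(n)$ and the values of $m$ sum to $\tilde O(\Lambda n)$. This gives the stated bound. □

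All stored numbers are rationals whose length is polynomial in the input length and $\log(1/\epsilon)$. In particular, a credit is a sum of $\tilde O(n)$ products of a tolerance and a path mass. The algorithm is therefore an FPTAS in the bit model as well, and the same holds for the next one.

## 6. An FPTAS Nearly Linear in $n$ on Every Instance

The factor $\Lambda$ arises because Algorithm 1 pairs every online scale with every offline scale. We can avoid the online scales by guessing the online revenue and enforcing that guess exactly. We use the linearization of the online ratio from Lo and Topaloglu (2022).

**Theorem 2.** *For every instance of the OCA problem under the features tree model and every $\epsilon\in(0,1)$, a deterministic algorithm finds an assortment $S$ with $\Pi(S)\ge(1-\epsilon)\Pi^*$ in $\tilde O(n/\epsilon^{5/2})$ operations.*

*Proof.* For each $\gamma\in\{0,\sigma,2\sigma,\dots,1\}$, set $X_e=A_e-\gamma B_e$. For each $\omega\in\mathcal S^{PHY}$, declare $e\ne e_0$ deleted if $R_e+U_e>\omega$, light if $R_e+U_e\le\tau\omega$, and active otherwise. On the contracted graph, define $\bar R$ and $\bar U$ as in Section 3.2. All arcs, including the shortcuts, keep their values of $X$.

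Each arc other than $e_0$ is active for $O(\log(1/\tau))$ scales and changes status at most twice as $\omega$ increases. By Lemmas 2 and 3, the graphs for one value of $\gamma$ have total size and construction cost $\tilde O(n)$.

*The test.* For $z\in[0,1]$, let $\mu=\bar R+\bar U$ and $Y=\bar R-z\bar U+c$. Accept an $s$–$t$ label if $X\ge0$ and $Y\ge0$. By (1) and the offline half of (2), we have $c\le2\sigma\bar U$, and an accepted label expands to an assortment with $A/B\ge\gamma$ and $R/U\ge z-2\sigma$.

*Pruning.* Labels of mass zero have $Y=0$, and we keep one with the largest $X$. The other labels fall into $O(\log(n/\epsilon))$ classes $\mu\in(M/2,M]$. Within a class, $Y\in[-M,2M]$. Cut this range into windows of length at most $\eta M/2$, and keep a label with the largest $X$ in each window. The added credit exceeds the window length, so every original label is dominated in both $X$ and $Y$. This is a pruning rule of exponent $1$.

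*The search.* For each pair $(\gamma,\omega)$, test $z=0$. If this succeeds, bisect on $[0,1]$ to precision $\sigma$. Return the expansion of an accepted label with the largest value of $\gamma+z$.

Let $A,B,R,U$ belong to an optimal assortment. Take the largest grid point $\gamma\le A/B$, and take $\omega$ from Lemma 3. The counterpart of the optimal path has $X\ge0$, and $\bar R/\bar U\ge R/U-8\sigma$ as in Proposition 1(b). Every test with $z\le\bar R/\bar U$ therefore succeeds. The search reaches $\gamma+z\ge\Pi^*-10\sigma$, and the returned assortment earns at least $\Pi^*-12\sigma$.

With $b=\sigma^{-1/2}$, Proposition 2 costs $\tilde O(m\sigma^{-3/2})$ per test. Summing over the scales, the bisection steps and the $O(1/\sigma)$ values of $\gamma$ gives $\tilde O(n\sigma^{-5/2})$. □

## 7. Extensions

### 7.1. Limited Display Space

**Corollary 1.** *If the store can display at most $K$ products, where $1\le K\le n$, then a $(1-\epsilon)$-approximation to the best feasible assortment can be found in $\tilde O(\Lambda Kn^{3/2}/\epsilon)$ operations.*

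*Proof.* Carry a count of displayed products in the path computations of Lemma 1. This costs $\tilde O(nK)$ and gives (1) for the feasible assortments and the constrained optimum. Every nonzero arc lies on the path of an assortment with at most one product, so Lemma 3 still applies.

In Section 3.2, set $X_e=-1$ on the leaf arcs and $X_e=0$ elsewhere. Shortcuts then display as few products as possible, and Proposition 1 holds for the paths with $X\ge-K$. Add this inequality to the acceptance test, so that Lemma 4 remains valid for feasible paths.

To prune, discard the labels with $X<-K$ and apply Proposition 3 separately for each value of $X$. The tables grow by a factor of at most $K+1$. Running Algorithm 1 with $b=m$ gives the result. □

### 7.2. A Mixture of Two MNL Models

**Corollary 2.** *The bounds of Theorems 1 and 2 hold for unconstrained assortment optimization under a mixture of two MNL models, with $p_0$ the smallest no-purchase probability of either customer type.*

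*Proof.* Take any binary tree, set every $\delta_k=1$, and replace every $o_k$ by zero. The path of $S$ then carries the numerators and denominators of the two MNL revenues. Our proofs use the vectors on arcs other than $e_0$ only through their nonnegativity, so they apply unchanged. □

## 8. Conclusion

We reduced the dependence of the FPTAS for the features tree model on $1/\epsilon$ from quartic to nearly linear. Separately, we reduced its dependence on $n$ from quintic to nearly linear. When no-purchase probabilities are at least inverse polynomial in $n/\epsilon$, a single algorithm uses $\tilde O(n/\epsilon^{7/6})$ operations.

These are worst-case bounds. We have not optimized their constants or tested the algorithms numerically, and we prove no lower bound on the exponent of $1/\epsilon$. It remains open whether $\tilde O(n/\epsilon)$ operations suffice on every instance.

## Appendix A: Omitted Proofs

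*Proof of Lemma 1.* Let $a^*=\max_SA(S)/B(S)$. If every $A_e$ is zero, set $Z_A=0$. Otherwise, for each arc with $A_e>0$, let $b_e$ be the smallest total $B$ of an $s$–$t$ path through $e$. One forward pass and one backward pass compute all these values.

Put $a_0=\max_eA_e/b_e$. The path attaining $b_e$ for the maximizing arc shows that $a^*\ge a_0$. On any path, each arc contributes at most $a_0$ to $A/B$, so $a^*\le6na_0$.

We have $a^*\le\gamma$ exactly when the longest path under the lengths $A_e-\gamma B_e$ has nonpositive length. Trying $\gamma=a_0,2a_0,4a_0,\dots$ finds $Z_A\in[a^*,2a^*]$ after $O(\log n)$ longest path computations. Define $Z_R$ in the same way for $R/U$, and let $Z=\max\{Z_A,Z_R\}$.

If $Z=0$, then $\Pi^*=0$. Otherwise both ratios always lie in $[0,Z]$, and $\Pi^*\ge Z/2$. Dividing the revenues by $Z$ gives (1). □

*Proof of Lemma 5.* Two distinct polynomials of degree at most two agree at no more than two points. Hence $F=\max_jf_j$ has at most $2k-1$ pieces, and divide and conquer finds them in $O(k\log(2k))$ operations (Sharir and Agarwal (1995)).

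Number the pieces of positive length from left to right. Let piece $j$ have left endpoint $x_j$ and polynomial $F_j$, and put
$$a_j=F_j'(x_j),\qquad \phi_j=x_j+a_j .$$
The function $F$ is convex and $a_j$ is its right derivative at $x_j$, so both $x_j$ and $a_j$ are nondecreasing in $j$. The values $\phi_j$ lie in an interval of length at most $3C$.

Keep the last piece and scan from right to left. If $i$ is the piece kept most recently, keep piece $j$ exactly when $(\phi_i-\phi_j)^2>\eta$. At most $1+3C/\sqrt\eta$ pieces are kept.

Suppose piece $j$ is dropped and $x$ lies in it, so that $x_j\le x\le x_i$. Convexity of $F_i$ and of $F$ gives
$$F_i(x)\ge F(x_i)-a_i(x_i-x),\qquad F(x_i)\ge F(x)+a_j(x_i-x).$$
Therefore
$$F(x)-F_i(x)\le(x_i-x_j)(a_i-a_j)\le(\phi_i-\phi_j)^2/4\le\eta/4 .$$

Finally, each breakpoint is a root of a rational polynomial of degree at most two, and we store it symbolically. Every comparison above involves at most two square roots, so squaring decides it with $O(1)$ rational operations. □
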